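# The Evaluation Complexity of Separable Convex Programs Without Slater's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng proved that a feasible separable convex program has no duality gap, even when Slater's condition fails. We ask whether the common optimal value can also be found at a cost that depends on no constraint qualification. We count exact evaluations of the univariate terms and treat other computation as free. Suppose a feasible point is given, together with a bound $K$ on local slopes and on the norms of a nearly optimal primal-dual pair. For fixed accuracy and large $K$, order $n\log\log K$ evaluations are necessary, even with one constraint on the unit cube, and they suffice for any number of constraints. If the given point is a vertex of the box of variables and derivatives are available, the deterministic complexity is $(1+o(1))\,n\log_2\log_2K$.

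The cost rises to order at least $\log K$ if the feasible point is withheld, if one term has two variables, or if the data are seen only through Lagrangian minimizers. In the last model, some smooth separable programs with $m$ constraints need order $2^m$ calls, although $O(m)$ rounds of evaluations solve them.

**Key words.** separable convex program, duality gap, Slater's condition, oracle complexity, dual method, weakly analytic function.

## 1 Introduction

Let $X=X_1\times\cdots\times X_n$ be a product of nondegenerate closed intervals, possibly unbounded. A separable convex program has the form

$$v_{\rm P}=\inf_{x\in X}\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\quad i=1,\dots,m,\tag{P}$$

where $f_i(x)=\sum_jf_{ij}(x_j)$ and each *term* $f_{ij}:X_j\to\mathbb R$ is convex and continuous. Let $F$ be its feasible set. Its dual is

$$v_{\rm D}=\sup_{\mu\ge0}q(\mu),\qquad q(\mu)=\inf_{x\in X}\Big\{f_0(x)+\sum_{i=1}^m\mu_if_i(x)\Big\}.\tag{D}$$

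Rockafellar [12] showed that $F\ne\emptyset$ implies $v_{\rm P}=v_{\rm D}$ when the constraints are affine. Tseng [13, Thm. 1] proved the same for all separable constraints, with the effectiveness of dual methods as one motivation. He also refined a parallel result of Kummer [9] for weakly analytic constraints, meaning those that are constant on a whole line once they are constant on a segment of it.

Rockafellar's theorem has a uniform computational counterpart. Suppose the constraints are affine, $X=[0,1]^n$, and the terms of $f_0$ are 1-Lipschitz. Evaluating each term on a grid of mesh $\epsilon/n$ then determines $v_{\rm P}$ to within $\epsilon$, however large the multipliers are. Much faster methods for affine constraints are given in [4, 7], and related piecewise linear methods in [3, 10]. Can Tseng's theorem be strengthened in the same uniform way?

The known general bounds for nonlinear constraints involve the logarithm of a condition number.

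- For convex feasible sets with inner radius $r$ and outer radius $R$, the first-order oracle complexity at fixed accuracy has order $n\log(R/r)$ [11], [1].
- For linear optimization over an affine slice of a product of convex bodies of total dimension $D$, Dong, Jiang, Lee, Padmanabhan and Ye [5] use $O(D\log(DR/(\epsilon r)))$ separation calls to the individual bodies. This is the closest result that we know. It exploits the product structure to improve the dependence on dimension, but the logarithm of $R/r$ remains.

Our main result is that no uniform version of Tseng's theorem exists, and that the unavoidable loss is doubly logarithmic. We measure conditioning by the size $K$ of a nearly optimal primal-dual pair, which is finite even without a Slater point. Given a feasible point, the cost at fixed accuracy has order $n\log\log K$. Thm. 1 is the lower bound, and Thm. 2 shows that it is attained.

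Sec. 5 shows that this doubly logarithmic rate is lost in three neighboring settings that also have no duality gap: dual methods, feasibility without a given feasible point, and weakly analytic constraints.

Throughout, $\log$ has base 2, and inequalities between vectors are componentwise.

## 2 Main Result

Translate the given feasible point to the origin, and normalize the objective so that

$$0\in F,\qquad f_0(0)=0,\qquad v_{\rm P}\ge-1.$$

For $K\ge2$ and $0<\epsilon\le1/8$, let $\mathcal S(K,\epsilon)$ be the class of such programs that satisfy the following.

**S1.** $f_{ij}(t)-f_{ij}(0)\le K|t|$ for all $i,j$ and all $t\in X_j\cap[-1,1]$.

**S2.** There exist $\hat x\in F$ and $\hat\mu\ge0$ with $\|\hat x\|_\infty\le K$, $\|\hat\mu\|_1\le K$ and $f_0(\hat x)-q(\hat\mu)\le\epsilon$.

Every normalized program lies in $\mathcal S(K,\epsilon)$ for some $K$. For S1 this follows from convexity, and for S2 it is exactly the conclusion of Tseng's theorem.

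A method is given $X,m,K,\epsilon$. It *solves* a program if it outputs a number within $2\epsilon$ of $v_{\rm P}$. It learns the terms through *probes*. A probe names an index $j$ and a point $t\in X_j$, and returns $f_{0j}(t),\dots,f_{mj}(t)$, together with their right derivatives if $t$ is interior. A *round* consists of at most one probe for each $j$, so it evaluates the terms at a single point of $X$.

Our lower bounds for probes hold for every *local* oracle, that is, every oracle whose answer depends only on the terms in an arbitrarily small neighborhood of the queried point.

**Theorem 1** *Fix $n\ge2$ and $0\le\eta<1/2$. Suppose a randomized method uses at most $T$ probes and solves every program of $\mathcal S(K,\epsilon)$ in $n$ variables with probability at least $1-\eta$. Then, as $K\to\infty$,*

$$T\ge(1-2\eta-o(1))\,n\log\log K.$$

*This holds even for boxes $X\subseteq[0,\infty)^n$. With $n-1$ in place of the factor $n$, it holds even for programs with $X=[0,1]^n$, $m=1$, $f_0(x)=-x_n$ and 1-Lipschitz terms.*

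**Proof.** We begin with the last assertion. Put $d=n-1$. For a large integer $M$, let

$$B=M^2,\qquad W=B^{2M},\qquad \alpha=\frac1{4d\ln(1+W)},\qquad L(\tau)=-\alpha\ln(1+\tau).$$

On $[0,W]$, the function $L$ is convex and $-1/(4d)\le L\le0$. For $k=0,\dots,M-1$, put $a_k=B^{2k}$ and $b_k=Ba_k$. The intervals $J_k=[a_k,b_k]$ are disjoint.

Let $L_k$ equal $L$ on $[0,a_k]$ and follow its tangent line beyond $a_k$. Let $P_k(\tau)=\tau^2$ for $\tau\ge b_k$, and $P_k(\tau)=2b_k\tau-b_k^2$ for $\tau\le b_k$. Define convex functions on $[0,W]$ by

$$\phi_k=\max\{L,P_k\},\qquad\psi_k=\max\{L_k,P_k,-1\}.$$

For large $M$, we have $a_k\le b_k/4$ and $P_k\le-b_k^2/2\le-1$ on $[0,b_k/4]$. Hence

$$\phi_k=\psi_k=L\ \text{ on }[0,a_k],\qquad\phi_k(\tau)=\psi_k(\tau)=\tau^2\ \text{ on }[b_k,W].\tag1$$

Moreover,

$$L_k(b_k/4)\le-\alpha\,\frac{b_k/4-a_k}{1+a_k}\le-\frac\alpha2\Big(\frac B4-1\Big)\le-1$$

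for large $M$, because $1/\alpha=O(dM\ln M)$. Therefore

$$-\frac1{4d}\le\min\phi_k\le0,\qquad\min\psi_k=-1.\tag2$$

Both functions are $2W$-Lipschitz. Put $\delta=1/(2W^2)$. For indices $k_1,\dots,k_d$, consider

$$\min_{x\in[0,1]^n}\ -x_n\quad\text{s.t.}\quad\delta x_n+\delta\sum_{j=1}^d\phi_{k_j}(Wx_j)\le0.\tag3$$

Its terms are 1-Lipschitz, and the origin is feasible. By (2), its value is $\sum_j\min\phi_{k_j}\ge-1/4$, which equals $q(1/\delta)$. If one $\phi_{k_j}$ is replaced by $\psi_{k_j}$, the value becomes $-1$, which equals $q(0)$. All these programs thus lie in $\mathcal S(K,\epsilon)$ when $K\ge2M^{8M}$. Choose the largest such $M$, so that

$$\log M=(1-o(1))\log\log K.$$

Draw $k_1,\dots,k_d$ independently and uniformly, and run the method on (3). Say that variable $j\le d$ is *hit* if it is probed at a point $t$ with $Wt\in J_{k_j}$. Let $H$ be the number of variables hit.

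Now replace $\phi_{k_j}$ by $\psi_{k_j}$ for a uniformly chosen $j$. If $j$ was not hit, then by (1) the run with the same random choices is unchanged. One of the two outputs is then wrong, since the values differ by at least $3/4>4\epsilon$. Thus

$$\mathbb E H\ge(1-2\eta)d.\tag4$$

To bound $H$ from above, fix the method's random choices and pad each run to $T$ probes. Record a probe of a variable not previously hit as *left*, *right* or *hit*, according to the position of $Wt$ relative to $J_{k_j}$. Record every other probe as *left*.

A hit identifies $k_j$, because the $J_k$ are disjoint. By (1) and induction, the record therefore determines the whole run. A record with $h$ hits fixes $h$ of the indices, so it has probability at most $M^{-h}$. Summing over records gives, for every $\lambda>0$,

$$\mathbb E\,(\lambda M)^H\le(2+\lambda)^T.$$

Take $\lambda=1/\log M$. Jensen's inequality and (4) yield

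$$T\ge(1-2\eta)\,d\,\frac{\log M-\log\log M}{\log(2+1/\log M)},$$

which proves the last assertion.

For the factor $n$, take $d=n$ and minimize $\frac45\sum_j\phi_{k_j}(x_j)$ on $[0,W]^n$, with all constraint functions zero. The value is at least $-1/5$, and after one replacement it lies in $[-1,-4/5]$. These programs belong to $\mathcal S(K,\epsilon)$, and $3/5>4\epsilon$, so the same argument applies. ∎

We next show that Thm. 1 is sharp. Let $N$ be the number of pairs $(j,\pm)$ for which $X_j$ contains a point of that sign. Thus $n\le N\le2n$, and $N=n$ when the origin is a vertex of $X$.

**Theorem 2** *For every $m$, there are deterministic methods that solve all programs in $\mathcal S(K,\epsilon)$ using, respectively,*

*(a) at most $N\log\log K+O(n\log(n/\epsilon)\log(1/\epsilon))$ probes;*

*(b) at most $4\log\log K+O(\log(n/\epsilon)\log(1/\epsilon))$ rounds, with function values only.*

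*The implied constants are absolute. Each method also returns an $x\in X$ with $|f_0(x)-v_{\rm P}|\le2\epsilon$ and $f_i(x)\le\epsilon/K$ for $i=1,\dots,m$.*

**Proof.** First probe every variable at 0. For each of the $N$ pairs $\ell=(j,\pm)$, define

$$g_{i\ell}(t)=f_{ij}(\pm t)-f_{ij}(0),\qquad0\le t\le U_\ell,$$

where $U_\ell$ is the largest $t\le K$ with $\pm t\in X_j$. Put $g_i(t)=\sum_\ell g_{i\ell}(t_\ell)$, $u=\epsilon/K$, and $b_i=u-f_i(0)\ge u$. Let

$$G=\{t\mid0\le t\le U,\ g_i(t)\le b_i,\ i=0,\dots,m\},\qquad v'=\min_Gg_0.$$

For $t\in G$, set $x_j=t_{(j,+)}-t_{(j,-)}$, reading a missing coordinate as zero. The points $x_j$ and 0 lie between $-t_{(j,-)}$ and $t_{(j,+)}$, and the two pairs have the same sum. Convexity gives $f_i(x)\le f_i(0)+g_i(t)\le u$. By S2,

$$g_0(t)\ge f_0(x)\ge q(\hat\mu)-Ku\ge v_{\rm P}-2\epsilon.\tag5$$

We may assume $f_0(\hat x)\le0$, since otherwise $\hat x$ can be replaced by 0. Splitting $\hat x$ into positive and negative parts gives a point of $G$, so $v'\le f_0(\hat x)\le v_{\rm P}+\epsilon$. Also $-2\le v'\le0$. In view of (5), it suffices to find $t\in G$ and a number $v$ with

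$$g_0(t)\le v\le v'+\epsilon.\tag6$$

Call a vector $z>0$ a *$\rho$-scale* if some $\bar t\in G$ satisfies $\bar t\ge z$ and every $t\in G$ satisfies $t\le\rho z$. By S1, the vector with entries $\min\{U_\ell,u/(NK)\}$ lies in $G$. It is therefore a $\rho_0$-scale, where

$$\rho_0=NK^3/\epsilon.$$

**Lemma 1** *A $(2N^2)^N$-scale can be found with at most $N(\lceil\log\log\rho_0\rceil+1)$ probes.*

**Lemma 2** *Given a $\rho$-scale with $\rho\ge2$, one can achieve (6) in $2\log\log\rho+O(\log(N/\epsilon)\log(1/\epsilon))$ stages. Each stage makes at most one probe for each $\ell$ and uses function values only.*

These lemmas are proved in Secs. 3 and 4. We have

$$\log\log\rho_0\le\log\log K+O(\log\log(N/\epsilon)).$$

For (a), apply Lemma 1 and then Lemma 2, noting that $\log\log((2N^2)^N)=O(\log(2N))$. For (b), apply Lemma 2 to the initial scale. Each stage takes at most two rounds. ∎

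**Note 1:** Fix $n\ge2$, $m$ and $\epsilon$, and restrict to boxes with a vertex at the origin. By Thms. 1 and 2, the deterministic probe complexity of $\mathcal S(K,\epsilon)$ is $(1+o(1))\,n\log\log K$. For arbitrary boxes, we locate the leading coefficient only between $n$ and $2n$.

**Note 2:** Thm. 2 concerns evaluations. Between probes, the methods solve linear programs exactly. We make no claim about bit complexity.

## 3 Proof of Lemma 1

Let $R_\ell=\max\{t_\ell\mid t\in G\}$. We bisect an interval containing each $\log R_\ell$. Bisection on a logarithmic scale is familiar from approximation schemes, such as Hassin's [6]. The difficulty here is that $R_\ell$ depends on the unknown terms of every variable. We show that one current probe per variable always settles one of the $N$ bisections, so that only that probe needs renewing.

Each index is *active* or *frozen*. We maintain a number $\Theta\ge1$ and, for each $\ell$, a probed point $s_\ell\in(0,U_\ell)$ and a bound $h_\ell$ with $R_\ell\le h_\ell\le U_\ell$. An active index also carries a number $\rho_\ell>2$. The invariants are

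$$\text{active:}\qquad R_\ell\ge\frac{h_\ell}{N\rho_\ell\Theta},\qquad s_\ell=\frac{h_\ell}{N\sqrt{\rho_\ell}};\tag7$$

$$\text{frozen:}\qquad R_\ell\ge Ns_\ell,\qquad h_\ell\le\Theta s_\ell.\tag8$$

Initially all indices are active, $\Theta=1$, $h_\ell=U_\ell$ and $\rho_\ell=\rho_0$. The initial $\rho_0$-scale gives the inequality in (7).

While an active index remains, form the polytope

$$Q=\Big\{0\le t\le h\ \Big|\ \sum_\ell\big[g_{i\ell}(s_\ell)+g'_{i\ell}(s_\ell)(t_\ell-s_\ell)\big]\le b_i,\ i=0,\dots,m\Big\},$$

where $g'_{i\ell}(s_\ell)$ is the subgradient supplied by the probe. By convexity, $G\subseteq Q$. Maximize each coordinate over $Q$.

*Case (i): Some $\ell$ has $\max_Qt_\ell<Ns_\ell$.* By (8), this index is active, and $R_\ell<h_\ell/\sqrt{\rho_\ell}$. Replace $(h_\ell,\rho_\ell)$ by $(h_\ell/\sqrt{\rho_\ell},\sqrt{\rho_\ell})$. The lower bound in (7) is unchanged.

*Case (ii): Every $\ell$ has $\max_Qt_\ell\ge Ns_\ell$.* The average $t$ of the $N$ maximizers lies in $Q$ and satisfies $t\ge s$. Put $\theta=\max_\ell t_\ell/s_\ell\ge1$. Since $g_{i\ell}(0)=0$, we have $g'_{i\ell}(s_\ell)\ge g_{i\ell}(s_\ell)/s_\ell$. Together with $t_\ell/\theta\le s_\ell\le t_\ell$, this gives

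$$\theta\,g_{i\ell}(t_\ell/\theta)\le\frac{t_\ell}{s_\ell}\,g_{i\ell}(s_\ell)\le g_{i\ell}(s_\ell)+g'_{i\ell}(s_\ell)(t_\ell-s_\ell).$$

Summing over $\ell$ yields $g_i(t/\theta)\le b_i/\theta\le b_i$. Thus $t/\theta\in G$.

If an active index $\ell$ attains the maximum defining $\theta$, then $R_\ell\ge s_\ell$. Otherwise a frozen index attains it, so $\theta\le\Theta$ by (8), and every active index satisfies $R_\ell\ge s_\ell/\Theta$. In either event we know an active $\ell$ with

$$R_\ell\ge\frac{h_\ell}{N\sqrt{\rho_\ell}\,\Theta}.$$

Replace its $\rho_\ell$ by $\sqrt{\rho_\ell}$, keeping $h_\ell$.

In both cases, one $\rho_\ell$ has been replaced by its square root, and the inequality in (7) still holds. If $\rho_\ell>2$, define $s_\ell$ by (7) and probe it. If $\rho_\ell\le2$, freeze $\ell$, multiply $\Theta$ by $2N^2$, and probe $s_\ell=h_\ell/\Theta$, using the new $\Theta$. The inequality in (7), with the old $\Theta$, gives (8) for this index. Increasing $\Theta$ preserves the invariants of the other indices.

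Each index is frozen after $\lceil\log\log\rho_0\rceil$ updates. It is probed once initially and once per update. At the end, $\Theta=(2N^2)^N$. By (8), the average of $N$ points of $G$ attaining the $R_\ell$ dominates $s$, and every point of $G$ is at most $\Theta s$. So $s$ is a $\Theta$-scale. ∎

## 4 Proof of Lemma 2

For a convex function $\phi$ of one variable and a finite subset $S$ of its domain, let $\phi^S$ be the piecewise linear interpolant on $\operatorname{conv}S$. It is convex, and $\phi^S\ge\phi$.

Suppose $\phi^S(a)=\phi(a)$, $0<\theta\le1$, and some point of $S$ lies between $a+\theta(t-a)$ and $t$. Then

$$\phi^S(a+\theta(t-a))\le(1-\theta)\phi(a)+\theta\phi(t).\tag9$$

Indeed, write that point as $s=a+\lambda(t-a)$ with $\theta\le\lambda\le1$. Convexity of $\phi^S$ and of $\phi$ gives

$$\phi^S(a+\theta(t-a))-\phi(a)\le\frac\theta\lambda\big(\phi(s)-\phi(a)\big)\le\theta\big(\phi(t)-\phi(a)\big).$$

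Given a finite set $S_\ell$ for each $\ell$, define $g_i^S$ and $G^S$ by interpolating every term. Then $G^S\subseteq G$, and $G^S$ is a polytope that is known once the points of the $S_\ell$ have been probed. Separability lets us sum (9) over the variables with a common $\theta$.

*Improving the scale.* Let $z$ be a $\rho$-scale, and let $\bar t\in G$ satisfy $\bar t\ge z$. Put $\sigma=\sqrt{2\rho}$. In two stages, probe

$$S_\ell=\{0,\ z_\ell/2,\ \sigma z_\ell/2\}\cap[0,U_\ell].$$

For any $t\in G$, the point $t'=(t+\bar t)/2\in G$ satisfies $z/2\le t'\le\sigma^2z/2$. Hence each $S_\ell$ meets $[t'_\ell/\sigma,t'_\ell]$. By (9) with $a=0$, we have $t'/\sigma\in G^S$.

Let $z'\in G^S$ be the average of $N$ points that maximize the individual coordinates over $G^S$. Then $z'\ge t/(2N\sigma)$ for all $t\in G$, so $z'$ is a $\sqrt{8N^2\rho}$-scale. After $k$ repetitions the factor is at most $8N^2\rho^{2^{-k}}$. Thus $2\lceil\log\log\rho\rceil$ stages give a $16N^2$-scale, which we again call $z$.

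*Passing to a grid.* Put $\delta=\epsilon/6$. Let $\Gamma_\ell$ consist of the multiples of $\delta^2z_\ell$ in $[0,\min\{U_\ell,16N^2z_\ell\}]$. It has $O(N^2/\epsilon^2)$ points, most of which will not be probed. Let $v^\Gamma$ be the minimum of $g_0^\Gamma$ over $G^\Gamma$.

Take $t^*\in G$ attaining $v'$ and $\bar t\in G$ with $\bar t\ge z$, and put $t^\circ=(1-\delta)t^*+\delta\bar t$. Since $t^\circ\ge\delta z$, each $\Gamma_\ell$ meets $[(1-\delta)t^\circ_\ell,t^\circ_\ell]$. Apply (9) with $a=0$ and $\theta=1-\delta$. Using $g_0(\bar t)\le u\le1$ and $-2\le v'\le0$, we obtain

$$v'\le v^\Gamma\le(1-\delta)g_0(t^\circ)\le(1-\delta)^2v'+\delta\le v'+5\delta.\tag{10}$$

*Solving the grid problem.* As in [7, 10], we refine the breakpoints around a current point $a\in G^\Gamma$, initially 0. Measure each coordinate in units of its grid spacing. Let $S_\ell$ consist of those points of $\Gamma_\ell$ that equal $\lfloor a_\ell\rfloor$ or $\lfloor a_\ell\rfloor\pm2^k$ for some integer $k\ge0$. Probing them takes $O(\log(N/\epsilon))$ stages.

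Let $t$ attain $v^\Gamma$. We claim that

$$g^S_{i\ell}\big(\tfrac23a_\ell+\tfrac13t_\ell\big)\le\tfrac23g^\Gamma_{i\ell}(a_\ell)+\tfrac13g^\Gamma_{i\ell}(t_\ell)\qquad\forall i,\ell.\tag{11}$$

The two interpolants agree within distance 2 of $\lfloor a_\ell\rfloor$. If $t_\ell$ is in this range, (11) follows from convexity. Otherwise $2^k\le|t_\ell-\lfloor a_\ell\rfloor|<2^{k+1}$ for some $k\ge1$. The point $\lfloor a_\ell\rfloor\pm2^k$ on the side of $t_\ell$ then lies at least a fraction $(2^k-1)/(2^{k+1}-1)\ge1/3$ of the way from $a_\ell$ to $t_\ell$. So (11) follows from (9), applied to $g^\Gamma_{i\ell}$.

Let $a'$ minimize $g_0^S$ over $G^S\subseteq G^\Gamma$, with value $v$. Summing (11) over $\ell$ shows that $\frac23a+\frac13t\in G^S$ and

$$g_0^\Gamma(a')-v^\Gamma\le v-v^\Gamma\le\tfrac23\big(g_0^\Gamma(a)-v^\Gamma\big).$$

Replace $a$ by $a'$ and repeat. The initial error is at most 2, so after $O(\log(1/\epsilon))$ repetitions we have $v\le v^\Gamma+\delta$. With (10) and $g_0(a')\le v$, this gives (6). ∎

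## 5 Dual Methods and Weakly Analytic Functions

Thm. 2 uses direct evaluation, a given feasible point, and separability. We now show that none of the three can be dropped.

A *dual method* learns the data only through Lagrangian minimizations. It submits $\mu\ge0$ and receives a minimizer of $f_0+\sum_i\mu_if_i$ over $X$, together with the values of all terms there. Ties are resolved by taking the largest minimizer in each coordinate. This model covers subgradient, bundle and cutting-plane methods for (D). It does not cover augmented Lagrangian methods.

**Theorem 3** *There is an absolute constant $c>0$ such that, for all large $K$, estimating $v_{\rm P}$ to within $1/4$ with probability at least $2/3$ requires at least $c\log K$ oracle calls in the worst case in each of the following settings.*

*(a) The program is separable, $n=m=3$, $0\in F$, and the method is a dual method. Every nonlinear term is $C^\infty$, with second derivative in $[4/5,4/3]$.*

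*(b) The program is separable, $n=2$, $m=1$, and the method uses probes. It is told that $F\ne\emptyset$, but is given no feasible point.*

*(c) Here $n=3$, $m=1$, $0\in F$, and $f_1$ is the sum of a convex term in $(x_1,x_2)$ and a linear term in $x_3$. It is constant on no segment of $X$. The method may query any local oracle at points of $X$.*

*In all three settings, $X\subseteq[-1,1]^n$, $f_0(x)=-x_n$, the terms are 3-Lipschitz in each variable, and $q(\mu)=v_{\rm P}$ for some $\mu\ge0$ with $\|\mu\|_1\le K$.*

**Proof.** We hide a string of signs in nested intervals, a standard device for oracle lower bounds [2, 11]. Our version keeps the minimum value fixed and the curvature bounded, so that we can pass to conjugates.

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and has compact support in $(-1,1)$. Fix $0<\gamma\le1/4$ with

$$2\gamma(\|\chi'\|_\infty+\|\chi''\|_\infty)\le1/4.$$

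For a sign string $\tau$ of length $r$, put

$$c_\tau=\sum_{l=1}^r\tau_l\gamma^l,\qquad I_\tau=(c_\tau-\gamma^r,c_\tau+\gamma^r),\qquad\chi_\tau(s)=\chi\big((s-c_\tau)/\gamma^r\big).$$

The intervals $I_{\tau+}$ and $I_{\tau-}$ are disjoint, and $\chi_\tau=1$ on both. Define $h_\emptyset(s)=s^2/2$ and

$$h_{\tau\pm}(s)=h_\tau(s)+\tfrac12\chi_\tau(s)\big[(s-c_{\tau\pm})^2-(s-c_\tau)^2\big].$$

By induction, $h_\tau(s)=(s-c_\tau)^2/2$ on $I_\tau$. On that interval, half the bracket is an affine function of absolute value at most $2\gamma^{2r+1}$ and slope $\mp\gamma^{r+1}$. The added function therefore has second derivative at most $1/4$ in absolute value, and it is supported where $h_\tau''=1$. Consequently,

$$\tfrac34\le h_\tau''\le\tfrac54,\qquad\min h_\tau=h_\tau(c_\tau)=0,\qquad h_\tau(s)=s^2/2\ \text{ for }|s|\ge1.$$

Let $k$ be the largest integer for which $\delta=\gamma^{2k+2}/2$ satisfies $2/\delta\le K$. Then $k$ has order $\log K$. For a string $\sigma$ of length $k$, also put $\tilde h_\sigma=h_\sigma-\delta\chi_\sigma$. It obeys the same curvature bounds and has minimum $-\delta$ at $c_\sigma$.

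Draw $\sigma$ uniformly, and suppose a call reveals only the local behavior of $h_\sigma,\tilde h_\sigma,h_{\sigma+},h_{\sigma-}$ at one chosen point $s$. Let $\tau$ be the prefix of $\sigma$ disclosed so far. To answer the call, disclose further signs one at a time, for as long as $s\in I_\tau$ and $\tau\ne\sigma$. If this stops with $s\notin I_\tau$, all four functions agree with $h_\tau$ near $s$.

The undisclosed signs remain independent and uniform. Since $I_{\tau+}$ and $I_{\tau-}$ are disjoint, each new sign stops the process with probability at least $1/2$. A call therefore discloses at most two signs in expectation. By Markov's inequality, $T$ calls disclose all of $\sigma$ with probability at most $2T/k$.

In each setting we will associate with $\sigma$ two programs whose values differ by at least $3/4$ and whose calls are of this kind. Their runs coincide unless all of $\sigma$ is disclosed. Success probability $2/3$ on both then forces $2T/k\ge1/3$, which proves the theorem.

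(a) Let $\phi_\tau$ be the convex conjugate of $h_\tau$. It is $C^\infty$, it is 1-Lipschitz on $[-1,1]$, and

$$\phi_\tau(0)=0,\qquad\phi_\tau'(0)=c_\tau,\qquad\tfrac45\le\phi_\tau''\le\tfrac43.$$

For $e\in\{+,-\}$, minimize $-x_3$ over $[-1,1]^2\times[0,1]$ subject to

$$\phi_{\sigma+}(x_1)+\phi_{\sigma e}(x_2)+\delta x_3\le0,\qquad x_1+x_2\le0,\qquad-x_1-x_2\le0.\tag{12}$$

If $e=+$, choose $\mu_1=1/\delta$ and $\mu_3-\mu_2=c_{\sigma+}/\delta$, with $\mu_2\mu_3=0$. The Lagrangian is nonnegative because $\phi_{\sigma+}(t)\ge c_{\sigma+}t$. Hence $v_{\rm P}=q(\mu)=0$, and $\|\mu\|_1\le2/\delta$.

If $e=-$, put $\xi=3\gamma^{k+1}/4$. Taylor's theorem gives

$$\phi_{\sigma+}(-\xi)+\phi_{\sigma-}(\xi)\le-2\gamma^{k+1}\xi+\tfrac43\xi^2=-\tfrac34\gamma^{2k+2}\le-\delta.\tag{13}$$

Thus $(-\xi,\xi,1)$ is feasible, and $v_{\rm P}=q(0)=-1$.

For a call with $\mu_1>0$, let $s$ be the projection of $(\mu_3-\mu_2)/\mu_1$ onto $[-1,1]$. The variable with term $\phi_\tau$ has minimizer $h_\tau'(s)$, where that term equals $sh_\tau'(s)-h_\tau(s)$. For $\mu_1=0$, the returned $x_1,x_2$ are $\pm1$, and the answer does not depend on $\sigma$ or $e$. So every call is of the required kind.

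(b) For $h\in\{h_\sigma,\tilde h_\sigma\}$, minimize $-x_2$ over $[-1,1]\times[0,1]$ subject to $h(x_1)+\delta x_2\le0$. The point $(c_\sigma,0)$ is feasible. The two values are $0=q(1/\delta)$ and $-1=q(0)$.

(c) For $h\in\{h_\sigma,\tilde h_\sigma\}$, define on $[0,1]^2$

$$H(x_1,x_2)=(x_1+x_2)\,h\Big(\frac{x_1-x_2}{x_1+x_2}\Big),\qquad H(0,0)=0.$$

This perspective function is convex, and its partial derivatives are bounded in absolute value by $5/2$. Let

$$\psi(x_1,x_2)=\max\Big\{H(x_1,x_2)-\frac\delta8,\ -\delta(x_1+x_2)\Big\}+\frac\delta4\sum_{j=1}^2(x_j^2-x_j).$$

Minimize $-x_3$ over $[0,1]^3$ subject to $\psi(x_1,x_2)+\delta x_3\le0$. The origin is feasible. Since $\psi$ is strictly convex, the constraint function is constant on no segment.

If $h=h_\sigma$, then $\psi\ge-\delta/4$, so $v_{\rm P}=q(1/\delta)\ge-1/4$. If $h=\tilde h_\sigma$, then $\psi\le-\delta$ at the point with $x_1+x_2=1$ and $x_1-x_2=c_\sigma$, so $v_{\rm P}=q(0)=-1$.

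Near $(0,0)$, the maximum in $\psi$ equals its second entry, which does not involve $h$. Near any other point, $\psi$ depends only on the local behavior of $h$ at $(x_1-x_2)/(x_1+x_2)$. So these calls are also of the required kind. ∎

The small coefficient $\delta$ in (12) can be removed with the familiar device of repeated squaring.

**Corollary 1** *For all large $m$, there is a family of separable programs with $m$ variables and $m$ constraints, with $0\in F$ and $X\subseteq[-1,1]^m$, that has the following properties.*

- *Each term is either linear with coefficient $0$ or $\pm1$, or $C^\infty$ and 1-Lipschitz with second derivative in $[4/5,4/3]$.*
- *Every dual method that estimates $v_{\rm P}$ to within $1/4$ with probability at least $2/3$ needs $\Omega(2^m)$ calls in the worst case.*
- *The method of Thm. 2(b) achieves this accuracy in $O(m)$ rounds.*

**Proof.** Put $r=m-3$. In (12), replace $x_3$ by variables $y_0,\dots,y_r\in[0,1]$ and replace $\delta x_3$ by $y_r$. Minimize $-y_0$, and add the constraints

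$$y_{l-1}^2/2-y_l\le0,\qquad l=1,\dots,r.$$

Take the largest $k$ with $\gamma^{2k+2}/2\ge2^{1-2^r}$, so that $k$ has order $2^m$.

If $e=+$, feasibility forces $y_r=\cdots=y_0=0$, and $v_{\rm P}=0$. If $e=-$, then (13) permits $y_l=2^{1-2^l}$ for every $l$, and $v_{\rm P}=-1=q(0)$. The new terms do not depend on $\sigma$ or $e$. The proof of Thm. 3(a) therefore gives $T\ge k/6$.

For the upper bound, let $e=+$ and put $\lambda_l=(8r)^{2^l-1}$. Give the $l$th new constraint the multiplier $\lambda_l$. Take $\mu_1=\lambda_r$ and $\mu_3-\mu_2=c_{\sigma+}\lambda_r$, with $\mu_2\mu_3=0$. The Lagrangian is then at least

$$\sum_{l=1}^r\Big(\frac{\lambda_l}2y_{l-1}^2-\lambda_{l-1}y_{l-1}\Big)\ge-\sum_{l=1}^r\frac{\lambda_{l-1}^2}{2\lambda_l}=-\frac1{16}.$$

The whole family thus lies in $\mathcal S((8r)^{2^r},1/8)$, and Thm. 2(b) applies. ∎

**Note 3:** The nonlinear constraints are essential in Cor. 1. Suppose instead that the constraints $Ax\le b$ are affine and known, that $0\in F$, $X\subseteq[-1,1]^n$ and $f_0(0)=0$, and that the terms of $f_0$ are 1-Lipschitz. The known function $q_0(\mu)=\min_{x\in X}\mu^T(Ax-b)\le0$ differs from $q$ by at most $n$. Hoffman's bound [8] supplies a number $C$, depending only on the constraints and the box, such that some optimal multiplier has $\|\mu\|_1\le C$. That multiplier lies in the known polytope

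$$\{\mu\ge0\mid\|\mu\|_1\le C,\ q_0(\mu)\ge-2n\},$$

on which $q$ varies by at most $4n$. The center-of-gravity method [11] therefore finds $v_{\rm D}$ to within $\epsilon$ in $O(m\log(n/\epsilon))$ calls. Thus the equality $v_{\rm P}=v_{\rm D}$ passes from Rockafellar's setting to Tseng's, but the uniform efficiency of dual methods does not.
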